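# SHARP LITTLE-o CONVERGENCE RATES FOR ALTERNATING MINIMIZATION WITHOUT ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cheng proved that alternating minimization and two linearized variants have objective error $\Delta_k=o(1/k)$ on convex problems satisfying a quadratic error bound. We remove the error bound and strengthen the conclusion. For exact alternating minimization we prove
$$\sum_{k\ge1}\frac{(k\Delta_k)^{(n+1)/4}}{k}<\infty,$$
where $n$ is the dimension of the smaller block. This is optimal in every dimension: each nonincreasing sequence satisfying this condition lies below the error sequence of some smooth, strictly convex problem. In particular, the errors are summable for all problems if and only if $n\le3$. Upper bounds of the same form hold for the linearized variants.

**Keywords.** Alternating minimization, little-o convergence rate, nested convex sets, lower bound.

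**AMS subject classifications.** 90C25, 65K05, 52A20.

## 1. Introduction

Suppose that $f$, $g$ and $H$ are closed proper convex functions and that $H$ is differentiable. We study the two-block problem
$$\min_{y\in\mathbb R^{N_1},\,z\in\mathbb R^{N_2}}\Phi(y,z)=f(y)+H(y,z)+g(z),\tag{1.1}$$
and write $\Delta_k$ for the objective error after $k$ iterations.

Alternating Minimization (AM) minimizes $\Phi$ exactly over $y$ and $z$ in turn. Beck [1] proved $\Delta_k=O(1/k)$ when the level sets are compact. The Proximal Alternating Linearized Minimization method (PALM) of [4] takes a proximal gradient step in each block instead, and its $O(1/k)$ rate is established in [11]. Sun and Cheng [13] introduced a half-linearized scheme, HPALM. They obtained $\Delta_k=o(1/k)$ for all three methods under a quadratic growth condition called Q-SD.

Later work shows that Q-SD is too strong a hypothesis for this conclusion. Both [5] proved that it makes AM converge linearly. Without it, he improved the constant in the $O(1/k)$ bound, and numerical worst-case bounds are given in [8]. Lee and Wright [9] proved that the errors of gradient, proximal gradient and randomized coordinate methods are summable, and hence $o(1/k)$. They also give a compactness argument which, applied to the inequalities of [13], yields the bare $o(1/k)$ rate without Q-SD. The remaining question is how much faster than $1/k$ the error must decay on a fixed convex problem.

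The closest earlier answer concerns gradient flows. Siegel and Wojtowytsch [12] characterized their possible decay. The characterization is the same in all finite dimensions and implies $\liminf_{t\to\infty}t\log^2t\cdot\Delta(t)=0$. Their argument uses the finite length of the trajectory. It is not available for AM, whose iterates need not converge [3].

In this paper we answer the question for AM. Let $n=\min\{N_1,N_2\}$. Under the standing assumptions of [13], with no error bound, we prove
$$\sum_{k\ge1}\frac{(k\Delta_k)^{(n+1)/4}}{k}<\infty.\tag{1.2}$$
Conversely, every nonnegative nonincreasing sequence satisfying (1.2) is a lower bound for the errors of AM on some problem with the given block dimensions. Thus AM gains a factor $(\log k)^{4/(n+1)}$ over $1/k$ outside a set of iterations of logarithmic density zero, and this exponent cannot be increased. For PALM and HPALM we prove (1.2) with other values of $n$. This strengthens the result of [13] for those schemes as well, but we claim optimality only for AM.

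The error bound is replaced by an estimate on Hausdorff distances between level sets. The link between these distances and Łojasiewicz-type inequalities is due to Bolte, Daniilidis, Ley and Mazet [2], who constructed nested planar convex sets whose consecutive distances are not summable. We use the fact that in $\mathbb R^n$ the $(n+1)/2$-th powers of these distances are always summable.

## 2. Assumptions and preliminaries

We write $x=(y,z)$, $D=\operatorname{dom}f\times\operatorname{dom}g$ and $t_+=\max\{t,0\}$. The norm is Euclidean. The closed unit ball of $\mathbb R^n$ is $B$, and its volume is $\omega_n$, with $\omega_0=1$. For nonempty compact sets $C'\subseteq C$, the Hausdorff distance is $d(C,C')=\max_{a\in C}\operatorname{dist}(a,C')$. The optimal value is $\Phi^*$, and $\Delta_k=\Phi(x^k)-\Phi^*$.

For an integer $n\ge1$ and a nonnegative sequence $\varepsilon=\{\varepsilon_k\}_{k\ge1}$, set
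$$q=\frac{n+1}{4},\qquad S_n(\varepsilon)=\sum_{k\ge1}k^{q-1}\varepsilon_k^q.\tag{2.1}$$
Since $q\ge1/2$, monotonicity of $t^{q-1}$ and comparison with an integral give
$$\frac{m^q}{\max\{1,q\}}\le\sum_{k=1}^mk^{q-1}\le2m^q.\tag{2.2}$$
Elementary consequences of $S_n(\varepsilon)<\infty$ are collected in Appendix A.

### 2.1. Mathematical preliminaries

A finite convex function with a unique minimizer has compact level sets [10, Corollary 8.7.1]. Its minimizing sequences therefore converge to that minimizer. We also use the following standard facts.

**Lemma 2.1** (See [10, Section 31]). *Let $J$ be closed, proper and convex. Its Moreau envelope*
$$\widetilde J(x)=\min_v\Big\{J(v)+\tfrac12\|x-v\|^2\Big\}$$
*is convex, has a $1$-Lipschitz gradient, and has the same minimizers and minimum as $J$. If $\xi\in\partial J(v)$, then*
$$\nabla\widetilde J(v+\xi)=\xi,\qquad\widetilde J(v+\xi)=J(v)+\tfrac12\|\xi\|^2.\tag{2.3}$$

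If $J$ is finite and strictly convex, then $\widetilde J$ is strictly convex. Indeed, the expression being minimized is strictly convex in $(v,x)$, and the minimum is attained.

For a unit vector $\theta\in\mathbb R^n$ and $\rho,w>0$, consider the cap $\Gamma=\{a\in\rho B:\langle\theta,a\rangle>\rho-w\}$. It lies in a cylinder of height $w$ and radius $\sqrt{2\rho w}$. If $w\le\rho$, it contains the interior of a cone of height $w$ and base radius $\sqrt{\rho w}$. Hence
$$\operatorname{vol}\Gamma\le\omega_{n-1}(2\rho)^{\frac{n-1}2}w^{2q},\tag{2.4}$$
$$\operatorname{vol}\Gamma\ge\frac{\omega_{n-1}}n\rho^{\frac{n-1}2}w^{2q}\qquad(w\le\rho).\tag{2.5}$$
Cap estimates are classical in the approximation of convex bodies [6, 7], and the next lemma is an argument of that type.

**Lemma 2.2.** *Let $C_0\supseteq C_1\supseteq\cdots$ be nonempty compact convex subsets of a ball of radius $R>0$ in $\mathbb R^n$. Then*
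$$\sum_{j\ge0}d(C_j,C_{j+1})^{2q}\le(9R)^{2q}.$$

*Proof.* Suppose $w=d(C_j,C_{j+1})>0$, and note that $w\le2R$. Take $a\in C_j$ at distance $w$ from $C_{j+1}$. Let $b$ be its projection onto $C_{j+1}$, and put $\theta=(a-b)/w$.

Every $v\in C_{j+1}+2RB$ satisfies $\langle\theta,v-a\rangle\le2R-w$. Thus $(C_j+2RB)\setminus(C_{j+1}+2RB)$ contains a cap of height $w$ of the ball $a+2RB$. These set differences are disjoint and lie in a ball of radius $3R$. By (2.5),
$$\sum_jd(C_j,C_{j+1})^{2q}\le\frac{n\omega_n(3R)^n}{\omega_{n-1}(2R)^{(n-1)/2}}\le\frac{4n}3\Big(\frac{9R}2\Big)^{2q}\le(9R)^{2q}.$$
Here we used $\omega_n\le2\omega_{n-1}$ and $4n/3\le2^{(n+1)/2}$. ∎

The lower bound needs a converse for an arbitrary prescribed sequence of distances. As in the planar example of [2], we cut off caps one at a time. We choose them greedily.

**Lemma 2.3.** *Let $w_j>0$ for $j\ge0$, with $\sum_jw_j^{2q}<\infty$. There are points $v_j\to0$ and unit vectors $\theta_j$ in $\mathbb R^n$ such that*
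$$\langle\theta_j,v_j\rangle\ge w_j,\qquad\langle\theta_j,v_j-v_i\rangle\ge w_j\quad(i>j).\tag{2.6}$$

*Proof.* Put $T_j=\sum_{i\ge j}w_i^{2q}$, $\sigma_j=T_j^{1/(4q)}$ and $s_j=w_j/\sigma_j$. Then $\sigma_j$ decreases to zero, and
$$s_j^{2q}=\frac{T_j-T_{j+1}}{\sqrt{T_j}}\le2\big(\sqrt{T_j}-\sqrt{T_{j+1}}\big)$$
is summable. Choose $\rho$ so large that
$$\omega_{n-1}(2\rho)^{\frac{n-1}2}\sum_js_j^{2q}<\omega_n\rho^n.\tag{2.7}$$

Start with $C_0=\rho B$. Given a compact convex set $C_j$ of positive volume, choose $a_j\in C_j$ of largest norm and define
$$\theta_j=\frac{a_j}{\|a_j\|},\qquad C_{j+1}=\{a\in C_j:\langle\theta_j,a_j-a\rangle\ge s_j\}.$$
The removed part lies in a cap of height $s_j$ of the ball $\|a_j\|B$, and $\|a_j\|\le\rho$. By (2.4) and (2.7), the total volume removed so far is less than $\operatorname{vol}C_0$. Hence $C_{j+1}$ has positive volume, and the construction continues indefinitely.

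By compactness there is a point $\bar a\in\bigcap_jC_j$. Set $v_j=\sigma_j(a_j-\bar a)$, which tends to zero. The first inequality in (2.6) follows from $\bar a\in C_{j+1}$. For $i>j$, the point $a=\bar a+(\sigma_i/\sigma_j)(a_i-\bar a)$ belongs to $C_{j+1}$ by convexity, and $v_j-v_i=\sigma_j(a_j-a)$. This gives the second inequality. ∎

### 2.2. Assumptions and conditions

Each result below uses some of the following assumptions.

**A.1:** $f$ and $g$ are closed, proper and convex. The function $H$ is convex on $D$ and continuously differentiable on an open set containing $D$.

**A.2:** The set $\mathcal L_\Phi(x^0)=\{x:\Phi(x)\le\Phi(x^0)\}$ is compact for every $x^0\in D$.

**A.3:** For each $z\in\operatorname{dom}g$, the map $\nabla_yH(\cdot,z)$ is $L_1$-Lipschitz on $\operatorname{dom}f$.

**A.4:** For each $y\in\operatorname{dom}f$, the map $\nabla_zH(y,\cdot)$ is $L_2$-Lipschitz on $\operatorname{dom}g$.

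**A.5:** $\nabla H$ is $L$-Lipschitz on $D$.

Assumptions A.1–A.4 are those of [13]. That paper also uses A.5, which we need only for PALM. Assumption A.2 serves only to bound the iterates and to ensure that (1.1) and its block subproblems have solutions.

The additional Q-SD condition of [13] requires, for some $\nu>0$,
$$\Phi(x)-\Phi^*\ge\nu\operatorname{dist}^2(x,\arg\min\Phi)\qquad(x\in\mathcal L_\Phi(x^0)).\tag{2.8}$$
We do not assume it.

### 2.3. Schemes

Starting from $x^0\in D$, each scheme updates $y$ and then $z$. The exact updates are
$$y^{k+1}\in\arg\min_y\Phi(y,z^k),\tag{2.9a}$$
$$z^{k+1}\in\arg\min_z\Phi(y^{k+1},z).\tag{2.9b}$$
The linearized updates are
$$y^{k+1}=\arg\min_y\Big\{\langle\nabla_yH(x^k),y\rangle+\frac{\gamma_k}2\|y-y^k\|^2+f(y)\Big\},\tag{2.10a}$$
$$z^{k+1}=\arg\min_z\Big\{\langle\nabla_zH(y^{k+1},z^k),z\rangle+\frac{\lambda_k}2\|z-z^k\|^2+g(z)\Big\}.\tag{2.10b}$$

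AM uses (2.9), and PALM uses (2.10). HPALM-I uses (2.10a) and (2.9b), while HPALM-II uses (2.9a) and (2.10b). Whenever the parameters occur, we assume that they are bounded and satisfy
$$\inf_k\gamma_k>L_1/2,\qquad\inf_k\lambda_k>L_2/2.$$

## 3. Main results

We begin with a theorem about general descent sequences. Its hypothesis is inequality (3.1) of [13] with two changes: the comparison point need not be a solution, and distances may be measured in one block. The first change lets us compare an iterate with a slightly lower level set, which can be much closer than the solution set.

**Theorem 3.1.** *Let $\Phi$ be a proper convex function on $\mathbb R^N$ with a minimizer $x^*$. Let $P:\mathbb R^N\to\mathbb R^n$ be linear, let $M,R>0$, and let $\tau\in\{0,1\}$. Suppose that $\{x^k\}_{k\ge1}\subseteq\operatorname{dom}\Phi$ has nonincreasing objective values, that $\|P(x^k-x^*)\|\le R$, and that*
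$$\big(\Phi(x^{k+1})-\Phi(x)\big)_+^2\le M\big(\Phi(x^k)-\Phi(x^{k+1})\big)\|P(x^{k+\tau}-x)\|^2\tag{3.1}$$
*for all $k\ge1$ and $x\in\operatorname{dom}\Phi$. Then*
$$S_n(\Delta)\le\big[c(\Delta_1+MR^2)\big]^{(n+1)/4},\tag{3.2}$$
*where $c$ is an absolute constant. In particular, $\Delta_k=o(1/k)$.*

*Proof.* We may assume $\Delta_1>0$. For $j\ge0$, put $t_j=2^{-j}\Delta_1$, and let $C_j$ be the closure of
$$\{Px:\Phi(x)\le\Phi^*+t_j,\ \|P(x-x^*)\|\le R\}.$$
These sets are nonempty, compact, convex and nested. Let $e_j=d(C_j,C_{j+2})$. Applying Lemma 2.2 to the even and odd indices separately gives
$$\sum_je_j^{2q}\le2(9R)^{2q}.\tag{3.3}$$

The set $I_j=\{k:t_{j+1}<\Delta_k\le t_j\}$ consists of consecutive integers. Suppose that $k,k+1\in I_j$. Then $Px^{k+\tau}\in C_j$, and every $x$ in the definition of $C_{j+2}$ satisfies $\Phi(x^{k+1})-\Phi(x)\ge t_j/4$. Taking the infimum over these $x$ in (3.1), we obtain
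$$t_j^2/16\le M(\Delta_k-\Delta_{k+1})e_j^2.$$
The decreases $\Delta_k-\Delta_{k+1}$ over all such $k$ sum to at most $t_j/2$. Therefore $I_j$ is finite, and
$$b_j:=|I_j|t_j\le t_j+8Me_j^2.\tag{3.4}$$

Let $K_j=|I_0|+\dots+|I_j|$, so that $I_j\subseteq\{1,\dots,K_j\}$. Since $\sum_{s\ge0}2^{-s/2}\le4$,
$$K_jt_j=\sum_{i\le j}2^{i-j}b_i\le4\max_{i\le j}2^{(i-j)/2}b_i.$$
Every $k$ with $\Delta_k>0$ belongs to some $I_j$. Using (2.2) and $\sum_{s\ge0}2^{-sq/2}\le7$, we find
$$S_n(\Delta)\le2\sum_j(K_jt_j)^q\le2\cdot4^q\sum_j\sum_{i\le j}2^{(i-j)q/2}b_i^q\le14\cdot4^q\sum_ib_i^q.$$
By (3.3), (3.4) and $\sum_it_i^q\le4\Delta_1^q$,
$$S_n(\Delta)\le14\cdot8^q\big(4\Delta_1^q+2(648MR^2)^q\big)\le84\big[5184(\Delta_1+MR^2)\big]^q.$$
Since $84\le(84^2)^q$, this proves (3.2). The little-o rate follows from Proposition A.1(i). ∎

**Remark 3.1.** Suppose that (2.8) holds along the sequence and $P$ is a coordinate projection. Choosing a nearest solution in (3.1) gives $\nu\Delta_{k+1}^2\le M(\Delta_k-\Delta_{k+1})\Delta_k$. This bounds $\Delta_{k+1}/\Delta_k$ away from $1$, so (3.1) also recovers the known linear convergence under Q-SD.

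We now verify (3.1) for each scheme, and prove the matching lower bound for AM.

### 3.1. AM scheme

#### 3.1.1. Upper bound

Suppose that $z^k$ minimizes $\Phi(y^k,\cdot)$, as it does for $k\ge1$ in AM and HPALM-I. Then $g(z)-g(z^k)+\langle\nabla_zH(x^k),z-z^k\rangle\ge0$ for all $z\in\operatorname{dom}g$. Combining this with the gradient inequality for $H$ gives
$$\langle\nabla_yH(x^k),y-y^k\rangle+f(y)-f(y^k)\le\Phi(x)-\Phi(x^k)\qquad(x=(y,z)\in D).\tag{3.5}$$
This elimination of one block follows [1, 5].

**Lemma 3.1.** *Under A.1 and A.3, AM satisfies (3.1) with $P(y,z)=y$, $\tau=0$ and $M=2L_1$.*

*Proof.* Fix $k\ge1$ and $x=(y,z)\in D$. Put $A=\Phi(x^{k+1})-\Phi(x)$ and $s=\|y-y^k\|$. We may assume $A>0$. For $t\in[0,1]$, the descent lemma, convexity of $f$ and (3.5) give
$$\Phi(x^{k+1})\le\Phi(y^k+t(y-y^k),z^k)\le\Phi(x^k)-t\big(\Phi(x^k)-\Phi(x)\big)+\frac{L_1}2t^2s^2.$$
The choice $t=1$ shows that $A\le L_1s^2/2$. We can therefore take $t=A/(L_1s^2)$. Since $\Phi(x^k)-\Phi(x)\ge A$, this yields $\Phi(x^k)-\Phi(x^{k+1})\ge A^2/(2L_1s^2)$. ∎

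**Theorem 3.2.** *Assume A.1 and A.2, and let $R$ be the diameter of $\mathcal L_\Phi(x^0)$. Every AM sequence satisfies*
$$S_{N_i}(\Delta)\le\big[c(\Delta_0+2L_iR^2)\big]^{(N_i+1)/4},\tag{3.6}$$
*with $i=1$ under A.3 and with $i=2$ under A.4. In particular, A.1–A.4 imply (1.2) with $n=\min\{N_1,N_2\}$.*

*Proof.* The case $R=0$ is trivial. For $i=1$, combine Lemma 3.1 with Theorem 3.1.

For $i=2$, consider $\hat x^k=(y^k,z^{k-1})$ for $k\ge1$. Its $y$-block is optimal, and $\hat x^{k+1}$ is obtained from it by minimizing over $z$ and then over $y$. The same argument therefore applies to $\{\hat x^k\}$ with the blocks exchanged. Finally, $\Phi(x^k)\le\Phi(\hat x^k)\le\Phi(x^0)$. ∎

#### 3.1.2. Lower bound

The construction has two steps. We first build a convex function with a point of small gradient on each level. We then make AM follow these points.

**Lemma 3.2.** *Let $w_j>0$ for $j\ge0$, with $\sum_jw_j^{2q}<\infty$. There is a convex function $\varphi:\mathbb R^n\to[0,\infty)$, with $1$-Lipschitz gradient and vanishing exactly at $0$, that has the following property. For every $j\ge0$ and $r\in(0,2^{-j}]$, some point $p$ satisfies*
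$$\varphi(p)=r,\qquad\|\nabla\varphi(p)\|\le2^{-j}/w_j.$$

*Proof.* Take $v_j$ and $\theta_j$ from Lemma 2.3. The set $\{(0,0)\}\cup\{(v_j,2^{-j}):j\ge0\}$ is compact, and so is its convex hull $E$. Define
$$\varphi_0(v)=\min\{t:(v,t)\in E\},$$
with value $+\infty$ if there is no such $t$. This function is closed, proper, convex and nonnegative. It vanishes exactly at $0$, because a convex combination with last coordinate zero can use only the point $(0,0)$. Let $\varphi$ be its Moreau envelope. By Lemma 2.1, only the final property remains to be checked.

Fix $j$ and put $\xi=2^{-j}\theta_j/w_j$. By (2.6), the linear function $(v,t)\mapsto t-\langle\xi,v\rangle$ is no smaller at $(0,0)$, or at $(v_i,2^{-i})$ with $i>j$, than at $(v_j,2^{-j})$. Its minimum over $E$ is therefore attained at $(v_i,2^{-i})$ for some $i\le j$. It follows that $\varphi_0(v_i)=2^{-i}$ and $\xi\in\partial\varphi_0(v_i)$. By (2.3), the point $a=v_i+\xi$ satisfies
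$$\nabla\varphi(a)=\xi,\qquad\varphi(a)>2^{-j}\ge r.$$

Let $p$ be the projection of $a$ onto $\{\varphi\le r\}$. Since $\varphi(0)<r<\varphi(a)$, we have $\varphi(p)=r$, and the Lagrange multiplier rule shows that $a-p$ is a positive multiple of $\nabla\varphi(p)$. Monotonicity of the gradient gives
$$\|\nabla\varphi(p)\|\,\|a-p\|=\langle\nabla\varphi(p),a-p\rangle\le\langle\xi,a-p\rangle\le\|\xi\|\,\|a-p\|.$$
Dividing by $\|a-p\|>0$ completes the proof. ∎

The next lemma builds a function with prescribed gradients. The general device of taking a maximum of supporting functions and smoothing it is familiar from convex interpolation [14].

**Lemma 3.3.** *Let $\varphi:\mathbb R^n\to[0,\infty)$ be convex and differentiable, and vanish exactly at $0$. Let $\{p_m\}_{m\ge0}$ be such that $r_m=\varphi(p_m)$ decreases strictly to zero. Set*
$$h_m=2r_m\nabla\varphi(p_m),\qquad u_m=p_m+h_m,$$
*and assume that*
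$$\varphi(u_{m+1})\le r_m\qquad(m\ge0).\tag{3.7}$$
*Then there is a strictly convex function $H$ on $\mathbb R^n\times\mathbb R^n$, with $1$-Lipschitz gradient and $\min H=H(0)=0$, on which AM started at $(u_0,u_1)$ generates*
$$x^k=(u_{2k},u_{2k+1}),\qquad H(x^k)\ge r_{2k}^2.$$

*Proof.* Define
$$Y_m=(p_m,u_{m+1}),\quad G_m=(h_m,0)\qquad(m\text{ even}),$$
$$Y_m=(u_{m+1},p_m),\quad G_m=(0,h_m)\qquad(m\text{ odd}).$$
Both $\{p_m\}$ and $\{u_m\}$ are minimizing sequences of $\varphi$. Hence $Y_m\to0$ and $G_m\to0$.

If both blocks of a point $x$ lie in $\{\varphi\le r\}$, convexity of $\varphi$ gives
$$r_m^2+\langle G_m,x-Y_m\rangle\le r_m^2+2r_m(r-r_m)=r^2-(r-r_m)^2.\tag{3.8}$$
By (3.7), this applies to $x=Y_l$ with $r=r_l$. It also applies to $x=0$ with $r=0$.

Let $\Lambda>0$ be the diameter of $\{0\}\cup\{Y_l:l\ge0\}$, and let $\delta_m=\min_{l\ne m}|r_l-r_m|\in(0,r_m)$. The quadratics
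$$Q_m(x)=r_m^2+\langle G_m,x-Y_m\rangle+\frac{\delta_m^2}{\Lambda^2}\|x-Y_m\|^2$$
are strictly convex and tend to zero pointwise as $m\to\infty$. By (3.8),
$$Q_m(0)\le0,\qquad Q_m(Y_l)\le r_l^2,\qquad Q_m(Y_m)=r_m^2.\tag{3.9}$$

We need one more function to obtain strict convexity everywhere. For each $i\ge1$, only finitely many $Y_m$ have norm greater than $1/i$. We can thus choose $c_i\in(0,2^{-i}]$ such that $c_i(\|Y_m\|-1/i)_+^2\le2^{-i}r_m^2$ for all $m$. Put
$$\psi(x)=\sum_{i\ge1}c_i(\|x\|-1/i)_+^2.$$
This is a strictly increasing, strictly convex function of $\|x\|$, so it is strictly convex in $x$. Moreover, $\psi(0)=0$ and $\psi(Y_m)\le r_m^2$.

Now let $J=\sup\{\psi,Q_0,Q_1,\dots\}$. At $0$ the supremum is attained by $\psi$. At $x\ne0$ it is attained because $\psi(x)>0$ and $Q_m(x)\to0$. A supremum of strictly convex functions that is attained everywhere is finite and strictly convex. Also, $\min J=J(0)=0$. By (3.9) and the bound on $\psi(Y_m)$, we have $J(Y_m)=Q_m(Y_m)=r_m^2$. Therefore $G_m=\nabla Q_m(Y_m)\in\partial J(Y_m)$.

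Let $H$ be the Moreau envelope of $J$. It is strictly convex, has a $1$-Lipschitz gradient, and satisfies $\min H=H(0)=0$. By (2.3),
$$\nabla H(Y_m+G_m)=G_m,\qquad H(Y_m+G_m)\ge r_m^2.$$
Taking $m=2k+1$ and $m=2k+2$ gives
$$\nabla_yH(u_{2k+2},u_{2k+1})=0,\qquad\nabla_zH(u_{2k+2},u_{2k+3})=0.$$
By strict convexity, these equations identify the unique solutions of the two AM subproblems. Induction gives $x^k=(u_{2k},u_{2k+1})=Y_{2k}+G_{2k}$. ∎

**Theorem 3.3.** *Let $N_1,N_2\ge1$ and $n=\min\{N_1,N_2\}$. Let $\{\varepsilon_k\}_{k\ge1}$ be nonnegative and nonincreasing. The following statements are equivalent.*

1. *$S_n(\varepsilon)<\infty$.*
2. *For some problem (1.1) satisfying A.1–A.4, an AM sequence has $\Delta_k\ge\varepsilon_k$ for every $k\ge1$.*

*In statement 2 one can take $f=g=0$ and $H$ strictly convex with $1$-Lipschitz gradient. The minimizer and all block updates are then unique.*

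*Proof.* Statement 2 implies statement 1 by Theorem 3.2.

Assume statement 1. It suffices to treat $N_1=N_2=n$, since any remaining coordinates can be started at zero, with half their squared norm added to $H$. We may also assume $\varepsilon_1\le1/4$. Indeed, replacing $H(x)$ by $s^2H(x/s)$ and $x^0$ by $sx^0$ multiplies all errors by $s^2$ and preserves the Lipschitz constant.

For $j\ge0$, define
$$a_j=\#\{k:\varepsilon_k>4^{-j-2}\},\qquad\ell_j=2a_j+1,\qquad w_j=2^{-j}\sqrt{8\ell_j}.$$
Proposition A.1(iv) gives $\sum_jw_j^{2q}=\sum_j(8\cdot4^{-j}\ell_j)^q<\infty$. Let $\varphi$ be the function provided by Lemma 3.2.

Define $\{r_m\}$ by starting at $r_0=1$ and, in stage $j=0,1,\dots$, descending from $2^{-j}$ to $2^{-j-1}$ in $\ell_j$ equal steps. Choose $p_0$ with $\varphi(p_0)=1$. If the step from $r_{m-1}$ to $r_m$ belongs to stage $j$, use Lemma 3.2 to choose $p_m$ with
$$\varphi(p_m)=r_m,\qquad\|\nabla\varphi(p_m)\|^2\le\frac1{8\ell_j}.$$
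Let $u_m=p_m+2r_m\nabla\varphi(p_m)$. Since $r_m\le2^{-j}\le1$, the descent lemma gives
$$\varphi(u_m)\le r_m+(2r_m+2r_m^2)\|\nabla\varphi(p_m)\|^2\le r_m+\frac{2^{-j-1}}{\ell_j}=r_{m-1}.$$
This is (3.7). Lemma 3.3 now supplies a function $H$ and an AM sequence with $\Delta_k\ge r_{2k}^2$. The function $H$ has a unique minimizer, so its level sets are compact. Thus A.1–A.4 hold with $f=g=0$.

If $\varepsilon_k>0$, choose $j\ge0$ with $4^{-j-2}<\varepsilon_k\le4^{-j-1}$. Then $k\le a_j$, so $2k<\ell_0+\dots+\ell_j$. Consequently, $\Delta_k\ge r_{2k}^2\ge4^{-j-1}\ge\varepsilon_k$. ∎

**Corollary 3.1.** *Fix $N_1,N_2$, let $n=\min\{N_1,N_2\}$, and consider AM under A.1–A.4.*

1. *For every problem and every $\eta>0$,*
$$\Delta_k\le\frac{\eta}{k(\log k)^{4/(n+1)}}$$
*outside a set of indices of logarithmic density zero.*
2. *For each $\beta>4/(n+1)$, some problem has $\Delta_k\ge1/(k\log^\beta(k+1))$ for all $k\ge1$.*
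3. *The series $\sum_k\Delta_k$ converges for all problems and starting points if and only if $n\le3$.*
4. *For each positive sequence $\eta_k\to0$, some problem has $\Delta_k\ge\eta_k/k$ for infinitely many $k$.*

*Proof.* Part 1, and summability for $n\le3$, follow from Theorem 3.2 and Proposition A.1. The sequence in part 2 has finite $S_n$ because $\beta q>1$, so Theorem 3.3 applies. When $n\ge4$ we may take $\beta=1$, which completes part 3.

For part 4, choose $k_1<k_2<\cdots$ with $\sum_i\eta_{k_i}^q<\infty$, and set $\varepsilon_k=\sup\{\eta_{k_i}/k_i:k_i\ge k\}$. This sequence is nonincreasing, and (2.2) gives $S_n(\varepsilon)\le2\sum_i\eta_{k_i}^q$. Apply Theorem 3.3. ∎

### 3.2. PALM scheme

For the linearized schemes we use the standard descent estimates, as in [4, 13], while leaving the comparison point free.

**Lemma 3.4.** *Under A.1–A.5, PALM satisfies (3.1) with $P$ the identity and $\tau=1$. Consequently, $S_{N_1+N_2}(\Delta)<\infty$.*

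*Proof.* Set
$$a=\inf_k\min\{\gamma_k-L_1/2,\ \lambda_k-L_2/2\}>0,\qquad b=2L+\sup_k\max\{\gamma_k,\lambda_k\}.$$
The optimality conditions for (2.10) are
$$\xi_1:=-\nabla_yH(x^k)-\gamma_k(y^{k+1}-y^k)\in\partial f(y^{k+1}),\tag{3.10}$$
$$\xi_2:=-\nabla_zH(y^{k+1},z^k)-\lambda_k(z^{k+1}-z^k)\in\partial g(z^{k+1}).$$
Evaluate the corresponding subgradient inequalities at $y^k$ and $z^k$, and add the descent lemma for each block. This gives
$$\Phi(x^k)-\Phi(x^{k+1})\ge a\|x^{k+1}-x^k\|^2.$$
The vector $\nabla H(x^{k+1})+(\xi_1,\xi_2)$ belongs to $\partial\Phi(x^{k+1})$. By A.5, its norm is at most $b\|x^{k+1}-x^k\|$. Hence, for every $x\in D$,
$$\Phi(x^{k+1})-\Phi(x)\le b\|x^{k+1}-x^k\|\,\|x^{k+1}-x\|.$$
Thus (3.1) holds with $M=b^2/a$. The iterates are bounded by A.2, so Theorem 3.1 applies. ∎

### 3.3. HPALM scheme

#### 3.3.1. HPALM-I

**Lemma 3.5.** *Under A.1–A.3, HPALM-I satisfies (3.1) with $P(y,z)=y$ and $\tau=0$. Consequently, $S_{N_1}(\Delta)<\infty$.*

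*Proof.* Fix $k\ge1$ and $x=(y,z)\in D$, and put $s^k=y^{k+1}-y^k$. The descent lemma and (3.10), followed by (3.5), give
$$\begin{aligned}
\Phi(x^{k+1})&\le\Phi(y^{k+1},z^k)\\
&\le\Phi(x^k)+\langle\nabla_yH(x^k),y-y^k\rangle+f(y)-f(y^k)+\gamma_k\langle s^k,y-y^{k+1}\rangle+\tfrac{L_1}2\|s^k\|^2\\
&\le\Phi(x)+\gamma_k\langle s^k,y-y^k\rangle-\big(\gamma_k-\tfrac{L_1}2\big)\|s^k\|^2.
\end{aligned}\tag{3.11}$$
Taking $x=x^k$ shows that $\Phi(x^k)-\Phi(x^{k+1})\ge(\gamma_k-L_1/2)\|s^k\|^2$. For general $x$, we obtain $\Phi(x^{k+1})-\Phi(x)\le\gamma_k\|s^k\|\,\|y-y^k\|$. Therefore (3.1) holds with
$$M=\sup_k\frac{\gamma_k^2}{\gamma_k-L_1/2}<\infty,$$
and Theorem 3.1 applies. ∎

**Remark 3.2.** If $\gamma_k=L_1$, then (3.11) at a solution $(y^*,z^*)$ reads
$$\Delta_{k+1}\le\tfrac{L_1}2\big(\|y^k-y^*\|^2-\|y^{k+1}-y^*\|^2\big).$$
As in [9], telescoping gives $\sum_k\Delta_k<\infty$ in every dimension. By Corollary 3.1, when both blocks have dimension at least four, replacing the linearized update by an exact one can destroy this summability.

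#### 3.3.2. HPALM-II

**Lemma 3.6.** *Under A.1, A.2 and A.4, HPALM-II satisfies $S_{N_2}(\Delta)<\infty$.*

*Proof.* The points $\hat x^k=(y^k,z^{k-1})$, $k\ge1$, have an optimal $y$-block and follow HPALM-I with the blocks exchanged. The proof of Lemma 3.5 therefore applies to them. The corresponding form of (3.11), with $x=\hat x^k$, also gives $\Phi(x^k)\le\Phi(\hat x^k)$. This transfers the bound to $\{x^k\}$. ∎

## 4. Conclusion

AM, PALM and HPALM satisfy a summability condition strictly stronger than $o(1/k)$ without any error bound. For AM, the condition with exponent $(\min\{N_1,N_2\}+1)/4$ describes exactly which nonincreasing sequences can lie below the errors. The slowest possible decay therefore depends on the dimension of the smaller block, unlike that of finite-dimensional gradient flows.

Our lower bounds use functions with Lipschitz gradients. We have not determined whether higher smoothness improves the exponent, or what the sharp exponent is for more than two blocks.

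## Appendix A.

A set $U$ of positive integers has *logarithmic density zero* if $\sum_{k\in U,\,k\le K}1/k=o(\log K)$.

**Proposition A.1.** *Let $\{\varepsilon_k\}$ be nonnegative and nonincreasing, with $S_n(\varepsilon)<\infty$.*

*(i) $k\varepsilon_k\to0$.*

*(ii) For every $\eta>0$, the set $U=\{k\ge2:k\varepsilon_k>\eta(\log k)^{-1/q}\}$ has logarithmic density zero.*

*(iii) If $n\le3$, then $\sum_k\varepsilon_k<\infty$.*

*(iv) The numbers $a_j=\#\{k:\varepsilon_k>4^{-j-2}\}$ satisfy $\sum_{j\ge0}(4^{-j}a_j)^q<\infty$.*

*Proof.* (i) By monotonicity,
$$\frac12\Big(\frac{k\varepsilon_k}2\Big)^q\le\sum_{k/2<i\le k}\frac{(i\varepsilon_i)^q}i\longrightarrow0.$$

(ii) We have $\sum_{k\in U}1/(k\log k)\le\eta^{-q}S_n(\varepsilon)<\infty$. Kronecker's lemma gives the assertion.

(iii) Here $q\le1$, and $\varepsilon_k=(k\varepsilon_k)^{1-q}\,k^{q-1}\varepsilon_k^q$ whenever $\varepsilon_k>0$. The first factor is bounded by (i).

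(iv) Each $a_j$ is finite by (i), and $k\le a_j$ is equivalent to $4^{-j}<16\varepsilon_k$. Using (2.2) and $4^{-q}\le1/2$, we obtain
$$\sum_j4^{-jq}a_j^q\le\max\{1,q\}\sum_kk^{q-1}\sum_{j\ge0:\,4^{-j}<16\varepsilon_k}4^{-jq}\le2\max\{1,q\}\,16^qS_n(\varepsilon).\qquad∎$$
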